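# Approximating the extrema of a polynomial of exponential degree in fixed dimension: power decompositions, integrals, and lattice sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider polynomials $f$ in a fixed number of variables, given as sums of products of powers of pairwise coprime, densely encoded polynomials, with the exponents in binary. Over a full-dimensional polytope, or any compact semialgebraic set that is the closure of its interior, we compute $\max|f|$ and $\int|f|^k$ to $N$ significant bits in time polynomial in $N$, $\log k$, and the input length. For Handelman decompositions (nonnegative affine factors and positive coefficients) with binary exponents, we give fully polynomial-time approximation schemes for the minimum and the maximum over the mixed-integer points of a polytope. For these decompositions we also compute lattice sums of $f^k$ to $N$ significant bits, in time polynomial in $N$, $k$, and the input length.

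## 1 Introduction

Let $P\subset\mathbb R^d$ be a rational polytope and let $f\in\mathbb Q[x_1,\dots,x_d]$ have degree $D$. Throughout, $d$ is fixed. We are interested in the problem
$$\max\{f(x): x\in P\}$$
and in its mixed-integer versions. For nonnegative $f$, De Loera, Dutra, and Köppe [10] enclose the maximum between two bounds obtained from $\int_P f^k\,dx$. Their algorithms are polynomial in $D$, $k$, and the inverse accuracy $1/\epsilon$. Because the expansion of $f^k$ is long, they look for decompositions with few terms. We ask whether a short decomposition is enough: can the running time be bounded by its length alone, however large the degree?

Call a rational polynomial *dense* if it is encoded by all its coefficients up to its degree. A *power decomposition* is an expression
$$f=\sum_{i=1}^m c_ih_i,\qquad h_i=g_1^{\alpha_{i1}}\cdots g_n^{\alpha_{in}},\tag{1}$$
where $c_i\in\mathbb Q$, the $g_j$ are nonconstant, pairwise coprime dense polynomials, and the exponents $\alpha_{ij}\in\mathbb Z_{\ge0}$ are written **in binary**. Both $m$ and $n$ are part of the input. This covers the three representations used in [10]: lists of monomials, sums of powers of nonproportional linear forms, and Handelman decompositions in the facet inequalities. The degree may be exponential in the input length.

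We first review what is known. In varying dimension, even quadratic programs are hard to approximate [5]. In fixed dimension, quantifier elimination [4] and exact integration [1, 10] take time polynomial in $D$, which is exponential in the length of (1). Bounds polynomial in $\log D$ are known for special classes. Pébay, Rojas, and Thompson [25] approximate, in an arithmetic model, the supremum over the positive orthant of a polynomial with at most $d+2$ monomials. Jindal and Sagraloff [18] locate the real roots of a sparse univariate polynomial up to clusters. To our knowledge, no such bound has been published for maximizing an arbitrary sparse polynomial over a polygon.

Our first theorem answers the question for continuous variables. It also allows curved domains, for which [10] identifies integration as the obstacle. We write $\|f\|$ for the maximum of $|f|$ on the domain. A *piecewise polynomial* is given by a list of dense polynomials together with one dense polynomial for each sign vector that the list realizes.

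**Theorem 1.** *Fix $d$. Let $S\subset\mathbb R^d$ be a nonempty compact set that is the closure of its interior, given by a Boolean combination of dense polynomial inequalities. Let $f$ be given by a power decomposition, let $k\ge1$ be an integer in binary, and let $N$ be in unary. A deterministic polynomial-time algorithm decides whether $f$ is the zero polynomial and, if it is not, computes:*

1. *a rational number within $2^{-N}$ of $\ln\|f\|$, and a piecewise polynomial $p$ with $\big|p-f/\|f\|\big|\le2^{-N}$ on $S$;*
2. *a rational point $x\in S$ with $f_{\max}-f(x)\le2^{-N}(f_{\max}-f_{\min})$;*
3. *a rational number within $2^{-N}$ of $\ln\int_S|f|^k\,dx$.*

We output logarithms because the values themselves can have exponentially many digits. For approximation, the theorem replaces each of $D$, $k$, and $1/\epsilon$ in [10] by its logarithm. There is no assumption on the signs of the $c_i$ or the $g_j$, and no condition number. The reason is that the terms of (1), once exact linear relations are removed, can cancel only polynomially many leading bits of the supremum norm. The proof occupies Sections 2 and 3.

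The method of [10] comes from integer optimization. De Loera, Hemmecke, Köppe, and Weismantel [11, 12] used the sums $\sum f(x)^k$ to obtain a fully polynomial-time approximation scheme (FPTAS) for maximizing a nonnegative polynomial whose degree is given in unary. Hildebrand [15] recently gave a short proof of an FPTAS with error relative to the range of $f$. Multiplicative approximation of the *minimum* is NP-hard already for nonnegative quartics in the plane (see Section 5.1). For Handelman decompositions [13] it can be achieved by the slicing method of Hildebrand, Weismantel, and Zemmer [17]. That method makes each affine factor constant up to a factor $1+O(\epsilon/D)$, so its cost is again polynomial in $D$.

Our second theorem allows binary exponents in these discrete problems.

**Theorem 2.** *Fix $d$. Let $g_1,\dots,g_n$ be rational affine functions defining a polytope $P=\{x:g_j(x)\ge0\text{ for all }j\}$. Let $f=\sum_{i=1}^m c_i\prod_jg_j^{\alpha_{ij}}$, with rational $c_i>0$ and exponents $\alpha_{ij}\in\mathbb Z_{\ge0}$ in binary.*

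1. *Suppose $X=P\cap(\mathbb Z^{d_1}\times\mathbb R^{d-d_1})$ is nonempty, and let $0<\epsilon<1$. In time polynomial in $1/\epsilon$ and the input length, one can compute rational points $x,y\in X$ with*
$$f(x)\le(1+\epsilon)\min_Xf,\qquad f(y)\ge(1-\epsilon)\max_Xf.$$
2. *Let $k\ge1$ and $N$ be in unary. In polynomial time one can decide whether $\sum_{x\in P\cap\mathbb Z^d}f(x)^k$ is zero and, if it is not, compute its logarithm within $2^{-N}$.*

Here the $g_j$ may be redundant, proportional, or constant, and $P$ need not be full-dimensional. The guarantee for the minimum does not follow from an error bound relative to the range, since $\max f/\min f$ can be doubly exponential in the input length. The two parts are proved in Sections 4 and 5. Section 5.1 shows that three restrictions separating Theorem 2 from Theorem 1 are necessary unless $\mathrm P=\mathrm{NP}$.

All running times are in the Turing model. Their exponents grow rapidly with $d$, and we make no claim of practical efficiency.

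## 2 Using piecewise polynomials for optimization over a semialgebraic set

We write $\mathrm{poly}$ for a quantity bounded by a polynomial in the input length, the polynomial depending only on $d$. We use the following standard facts [4]. When the total number of variables is fixed:

- a list of dense polynomials realizes polynomially many sign vectors, and these can be enumerated in polynomial time, with an algebraic sample point for each;
- quantifiers can be eliminated from first-order formulas over $\mathbb R$ in polynomial time.

In particular, $S\subset[-2^{\mathrm{poly}},2^{\mathrm{poly}}]^d$. By passing to common refinements, we can also add a list of piecewise polynomials, multiply two of them, or compose one with a univariate piecewise polynomial, all in polynomial time. We nest these operations only to bounded depth.

From now on, $D\le 2^{\mathrm{poly}}$ is a positive integer bounding the degrees of all the $h_i$. A *cube of radius $\tau$* is a closed $\ell_\infty$ ball. On such a cube, Markov's inequality gives $\max|\partial_lq|\le D^2\tau^{-1}\max|q|$ whenever $\deg q\le D$.

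**Lemma 1.** *Given a rational $\eta\in(0,1)$ in binary, one can compute in polynomial time a power of two $\tau\in(0,\eta]$ with the following property. For every $z$ within $\ell_\infty$ distance $\tau$ of $S$, there is a cube $B\subset S$ of radius $\tau$ such that all $x\in B$ satisfy*
$$\|x-z\|_\infty\le\eta,\qquad |g_j(x)|\ge\max\{\tau,(1-\eta)|g_j(z)|\}\quad(1\le j\le n).$$

*Proof.* The interior points of $S$ at which no $g_j$ vanishes are dense in $S$. So for each $z_0\in S$ there is a cube in $S$ on which $\|x-z_0\|_\infty<\eta$ and $|g_j(x)|>(1-\eta)|g_j(z_0)|$ for all $j$. These strict inequalities persist, on the same cube, for all $z$ in an open neighborhood of $z_0$. Finitely many such neighborhoods cover $S$. Hence the property holds for all sufficiently small $\tau>0$.

The property is a first-order formula in $\tau$ with $O(d)$ quantified variables. Eliminating them leaves sign conditions on univariate polynomials of polynomial size. Any $\tau\in(0,\eta]$ below all their positive roots works, and Cauchy's root bound supplies one. ∎

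We next remove exact cancellation. Wronskians were applied to sums of products of powers in [20], and used to bound gaps between exponents in [8]. We use both ideas.

Put $h_0=1$, $\alpha_{0j}=0$, and $G=g_1\cdots g_n$. For $\mu\in\mathbb Z_{\ge0}^d$ with $|\mu|\le m$, and for $0\le i\le m$, define
$$J_{\mu,i}=G^{|\mu|}\,\frac{\partial^\mu h_i}{h_i}.$$
Then $J_{0,i}=1$ and
$$J_{\mu+e_l,i}=G\,\partial_lJ_{\mu,i}+J_{\mu,i}\sum_j(\alpha_{ij}-|\mu|)\frac G{g_j}\partial_lg_j .$$
The exponents enter this recursion only as coefficients. Thus $J$ is a matrix of dense polynomials computable in polynomial time. The rank of a submatrix and any given minor can be computed in polynomial time by evaluation on a grid and interpolation.

The generalized Wronskian criterion [7] states that $r+1$ real polynomials are linearly independent over $\mathbb R$ if and only if their partial derivatives of order at most $r$ form a matrix of rank $r+1$ over $\mathbb R(x)$. So a set of columns of $J$ is independent over $\mathbb Q(x)$ exactly when the corresponding $h_i$ are independent over $\mathbb R$.

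**Lemma 2.** *In polynomial time, $f$ can be rewritten as a rational combination of a linearly independent subfamily of $h_0,\dots,h_m$ that contains $h_0$.*

*Proof.* Choose a maximal independent set $I$ of columns with $0\in I$. For $l\notin I$ we have $h_l=\sum_{i\in I}\lambda_ih_i$ with $\lambda_i\in\mathbb Q$. Differentiation gives
$$J_{\mu,l}=\sum_{i\in I}\frac{\lambda_ih_i}{h_l}J_{\mu,i}.$$
By Cramer's rule, $\lambda_ih_i/h_l=W_i/W$, where $W_i$ and $W\neq0$ are computable minors of $J$, up to sign. If $W_i=0$, then $\lambda_i=0$.

Suppose $W_i\ne0$. By coprimality, the fraction $h_i/h_l=\prod_jg_j^{\alpha_{ij}-\alpha_{lj}}$ is in lowest terms. Therefore
$$\sum_j|\alpha_{ij}-\alpha_{lj}|\le\deg W_i+\deg W\le\mathrm{poly}.$$
We can expand this fraction and read off $\lambda_i$. ∎

This decides whether $f=0$. We now assume that $f=\sum_{i=0}^mc_ih_i$ with $h_0=1,h_1,\dots,h_m$ linearly independent. The next lemma limits approximate cancellation. Its second assertion is an effective counterpart, for power decompositions, of the Markov inequality of Pawłucki and Pleśniak [24].

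**Lemma 3.** *There are integers $1\le\Gamma,\mathcal L\le2^{\mathrm{poly}}$ such that every real combination $f=\sum_{i=0}^m c_ih_i$ satisfies*
$$\max_i\|c_ih_i\|\le\Gamma\|f\|,\qquad |f(x)-f(y)|\le\mathcal L\,\|f\|\,\|x-y\|_\infty\quad(x,y\in S).$$

*Proof.* Let $\tau_0$ be given by Lemma 1 for $\eta=1/(2D)$, so that $(1-\eta)^D\ge1/2$. Fix $i$ and apply that lemma at a maximizer of $|h_i|$. We obtain a cube $B\subset S$ of radius $\tau_0$ on which $|h_i|\ge\|h_i\|/2$.

Let $W$ be a nonzero minor of $J$ of order $m+1$. The cube contains a product grid of rational points of polynomial size, with more than $\deg W$ values in each coordinate. At some point $x$ of this grid, $W(x)\ne0$. Consider the rows of that minor in the system
$$G(x)^{|\mu|}\,\partial^\mu f(x)=\sum_{l=0}^mJ_{\mu,l}(x)\,\big(c_lh_l(x)\big).$$
They form an invertible rational matrix of polynomial size, so the entries of its inverse are at most $2^{\mathrm{poly}}$ in absolute value. Markov's inequality on $B$ now gives
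$$\tfrac12\|c_ih_i\|\le|c_ih_i(x)|\le2^{\mathrm{poly}}\max_{|\mu|\le m}|\partial^\mu f(x)|\le2^{\mathrm{poly}}(D^2/\tau_0)^m\|f\|.$$
This proves the first inequality.

Lemma 1 also shows that $|h_i|\le2\|h_i\|$ within distance $\tau_0$ of $S$. Hence $|f|\le2(m+1)\Gamma\|f\|$ there. If $\|x-y\|_\infty\le\tau_0$, the second inequality follows from Markov's inequality on the cube of radius $\tau_0$ about $x$. Otherwise it follows from $|f(x)-f(y)|\le2\|f\|$. ∎

We need two elementary approximations, each with error $2^{-M}$ and computable in time polynomial in $M$ and $L$.

- On $[2^{-L},2^L]$, approximate $\ln y$ on each interval $[2^l,2^{l+1}]$ by its Taylor polynomial of degree $O(M)$ at the midpoint, with the constant term rounded.
- On $[-L,1]$, approximate $e^y$ by its Taylor polynomial of degree $O(L+M)$. Taking $L=M$ and using zero for $y<-M$ gives a piecewise polynomial $\widetilde\exp$ that is valid on $(-\infty,1]$.

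*Proof of Theorem 1, part 1.* Let $M\ge1$ be a working precision, and ignore terms with $c_i=0$. Put $\theta=2^{-M}\tau_0$ and
$$\hat h_i=\prod_j\max\{|g_j|,\theta\}^{\alpha_{ij}}\ \ge\ |h_i|.$$
Suppose $\hat h_i(z)\ne|h_i(z)|$ at some $z\in S$. Then $|g_j(z)|<\theta$ for some $j$ with $\alpha_{ij}\ge1$. Let $x$ lie in the cube that Lemma 1 provides for $z$. Every truncated factor satisfies $|g_j(x)|\ge2^M\theta$, and every other factor satisfies $|g_j(x)|\ge(1-\frac1{2D})|g_j(z)|$. So $|h_i(x)|\ge2^{M-1}\hat h_i(z)$. It follows that
$$0\le\hat h_i-|h_i|\le2^{1-M}\|h_i\|\ \text{ on }S,\qquad\|\hat h_i\|=\|h_i\|.\tag{2}$$

Approximating each logarithm within $2^{-M}/(D+1)$, compute piecewise polynomials $\psi_i$ that are within $2^{-M}$ of
$$\ln(|c_i|\hat h_i)=\ln|c_i|+\sum_j\alpha_{ij}\ln\max\{|g_j|,\theta\}$$
on $S$. By quantifier elimination, compute $E=\lceil\max_i\sup_S\psi_i\rceil$. With $T=\max_i\|c_ih_i\|$, we have $T/2\le e^E\le5T$. Define
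$$p_0=\sum_i\operatorname{sign}(c_ih_i)\,\widetilde\exp(\psi_i-E).$$
The sign of $h_i$ is determined by the signs of the $g_j$, so $p_0$ is a piecewise polynomial computable in polynomial time.

Compare the $i$-th summand with $e^{-E}c_ih_i$. The exponential contributes an error of at most $2^{-M}$, the logarithms at most $2\cdot2^{-M}$, and the truncation at most $4\cdot2^{-M}$ by (2). Together with Lemma 3, this gives
$$|p_0-e^{-E}f|\le7(m+1)2^{-M}\ \text{ on }S,\qquad\|e^{-E}f\|\ge\frac1{5\Gamma}.$$
Compute a rational $\nu$ within $2^{-M}$ of $\sup_S|p_0|$. For a suitable $M=N+\mathrm{poly}$, the required outputs are $p=p_0/\nu$ and a rational approximation of $E+\ln\nu$. ∎

*Proof of Theorem 1, part 2.* Deleting the constant term $c_0$ does not change the problem, so assume $c_0=0$. Lemma 3, applied to $f-f_{\min}$, gives
$$\|f\|\le m\Gamma(f_{\max}-f_{\min}).$$
Apply part 1 with precision $M$, and find an algebraic point $z\in S$ with $p(z)\ge\sup_Sp-2^{-M}$. If $f$ is now zero, take any sample point $z\in S$ instead.

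By Lemma 1, $S$ contains a cube of computable radius $\tau\ge2^{-\mathrm{poly}}$ whose points are within $2^{-M}/\mathcal L$ of $z$. Find its center by quantifier elimination, and round the center to a rational point $x$ of the cube. Then $f_{\max}-f(x)\le4\cdot2^{-M}\|f\|$, and $M=N+\mathrm{poly}$ suffices. ∎

We add three remarks.

First, constraints $f_l\ge0$ given by power decompositions can be handled with a tolerance. Replace each by $p_l\ge-2^{-M}$, with $p_l$ from part 1, and proceed as above. This either proves infeasibility or gives a rational $x\in S$ with $f_l(x)\ge-2^{-N}\|f_l\|$ for all $l$, and with $f(x)\ge f(z)-2^{-N}\|f\|$ for every feasible $z$.

Second, Theorem 1 does not decide exact questions, such as whether $f\ge0$ on $S$.

Third, its hypotheses exclude a Diophantine difficulty. With the proportional bases $x,2x,3x$, or with the domain $\{(0,0),(2,3)\}$, part 2 would determine the sign of a nonzero sum $\sum_ic_i2^{a_i}3^{b_i}$ with binary exponents. We know of no polynomial-time algorithm for that problem.

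## 3 Integrating a power of the objective

Part 1 reduces integration to the computation of a semialgebraic volume. Lairez, Mezzarobba, and Safey El Din [21] compute the volume of a *fixed* set in time nearly linear in the precision. We need a bound that is also polynomial in the description of the set, so we prove one. As in [21], we integrate the volumes of slices. The idea of continuing cells into the complex domain while controlling differences of roots is familiar from [6, 23].

Let $d\ge2$, let $A\subset[0,1]^d$ be described by dense polynomials, and let $v(t)$ be the $(d-1)$-dimensional volume of $A\cap\{x_1=t\}$. Let $F_d$ be the product of $x_d(1-x_d)$ and the nonzero polynomials describing $A$. For $j=d,\dots,2$, write $x'=(x_1,\dots,x_{j-1})$ and define
$$H_j(x',y)=\text{squarefree part of }\operatorname{Res}_z\big(F_j(x',z),F_j(x',2y-z)\big),$$
$$F_{j-1}=x_{j-1}(1-x_{j-1})\operatorname{lc}(F_j)\operatorname{lc}(H_j)\operatorname{disc}(H_j).$$
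Leading coefficients and discriminants refer to the last variable. These polynomials are nonzero and computable in polynomial time.

If $F_{j-1}(x')\ne0$, then the roots of $H_j(x',\cdot)$ are simple. They are exactly the midpoints of pairs of complex roots of $F_j(x',\cdot)$, including those roots themselves. Put
$$\kappa=(\max_j\deg H_j)^{2d},\qquad\gamma=\frac1{100\kappa}.$$

**Lemma 4.** *Let $t_0\in(0,1)$, and suppose $F_1$ has no zero in the complex disc $|t-t_0|<\rho$. Then $v$ extends holomorphically to $|t-t_0|<\gamma^{d-1}\rho$, where $|v|\le2^d$.*

*Proof.* We first construct open cylindrical cells. The cell of level 1 is $(t_0-\rho,t_0+\rho)$. Over a cell of level $j-1$ we have $F_{j-1}\ne0$. So the real roots of $H_j$ are continuous, distinct, and constant in number there, and they include $0$ and $1$. The cells of level $j$ are the bands $\eta_j^-<x_j<\eta_j^+$ between consecutive roots in $[0,1]$, and $F_j\ne0$ on them. Each cell of level $d$ is contained in $A$ or disjoint from it.

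Parametrize the slices of a cell by $x_j=(1-s_j)\eta_j^-+s_j\eta_j^+$ with $s\in(0,1)^{d-1}$. Then
$$v(t)=\sum_{\text{cells in }A}\ \int_{(0,1)^{d-1}}\prod_{j=2}^d\big(\eta_j^+-\eta_j^-\big)(t,s)\,ds.\tag{3}$$
Fix a cell and $s$, and let $\Omega_j$ be the disc about $t_0$ of radius $\rho_j=\gamma^{j-1}\rho$. We show by induction that $\eta_2^\pm,\dots,\eta_j^\pm$ extend holomorphically to $\Omega_j$, and that $F_j(t,x_2(t),\dots,x_j(t))\ne0$ there. The case $j=1$ is the hypothesis.

Assume the claim for $j-1$. The roots of $H_j(t,x_2(t),\dots,x_{j-1}(t),\cdot)$ are then holomorphic and everywhere distinct on $\Omega_{j-1}$. Let $\eta,\xi$ be two different roots and put $h=\eta-\xi$. The curve
$$t\mapsto(t,\eta_2^\pm,\dots,\eta_{j-1}^\pm,\eta,\xi)\in\mathbb C^{2j-1}$$
satisfies $2j-2$ equations, two from each of $H_2,\dots,H_j$. Their Jacobian in the coordinates other than $t$ is triangular and invertible. So the curve lies on one irreducible one-dimensional component of the solution set, which has degree at most $\kappa$ by Bézout's inequality. Consequently $h$ is constant or takes each value at no more than $\kappa$ points.

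By Bloch's theorem, if $\psi$ is holomorphic on a disc of radius $r$ about $t$, its image contains a disc of radius $r|\psi'(t)|/4$. Apply this to $\psi=\log h$. The image contains no disc of radius greater than $\pi\kappa$, because such a disc contains $\kappa+1$ points congruent modulo $2\pi i$. Hence $|h'/h|\le8\pi\kappa/\rho_{j-1}$ for $|t-t_0|<\rho_{j-1}/2$. Since $e^{8\pi/100}-1<1/2$, integration gives
$$|h(t)-h(t_0)|\le\tfrac12|h(t_0)|\qquad(t\in\Omega_j).\tag{4}$$
This also holds trivially when $\eta=\xi$.

The roots of $F_j$ vary continuously, so they form a fixed subset of the root functions of $H_j$. Let $\xi$ be one of them. The number $\operatorname{Re}\xi(t_0)$ is the midpoint of two conjugate roots, so it is a real root of $H_j$. It therefore does not lie strictly between $\eta_j^-(t_0)$ and $\eta_j^+(t_0)$. Thus the numbers $a^\pm=\eta_j^\pm(t_0)-\xi(t_0)$ lie in a common closed quadrant and are not both zero. By (4),
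$$|x_j(t)-\xi(t)|\ge\Big(\tfrac1{\sqrt2}-\tfrac12\Big)\big((1-s_j)|a^-|+s_j|a^+|\big)>0\qquad(t\in\Omega_j).$$
This completes the induction.

By (4) again, each integrand in (3) is holomorphic on $\Omega_d$ and bounded by $(3/2)^{d-1}$ times its value at $t_0$. Its Taylor coefficients at $t_0$ are continuous in $s$. We may therefore integrate over $s$, and $v(t_0)\le1$ gives the bound. ∎

**Proposition 1.** *For fixed $d$, the volume of a bounded semialgebraic set described by dense polynomials can be computed within $2^{-N}$ in time polynomial in $N$ and the input length.*

*Proof.* Rescale the set into the unit cube and use induction on $d$. The case $d=1$ is root isolation.

For $d\ge2$, put $\sigma=2^{-N}/(8\deg F_1)$. Compute rationals $a_l$ within $\sigma$ of the real parts of the roots of $F_1$. Discarding the intervals $(a_l-2\sigma,a_l+2\sigma)$ changes $\int_0^1v$ by at most $2^{-N-1}$. By geometric grading, cut the rest of $[0,1]$ into polynomially many rational intervals $I$ with $|I|\le\gamma^{d-1}r/8$, where $r$ is the distance from $I$ to the nearest $a_l$.

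Every point of $I$ is at distance at least $r/2$ from the roots of $F_1$. Lemma 4 and Cauchy's estimate give $|v^{(M)}|/M!\le2^d(4|I|)^{-M}$ on $I$. So interpolation at $M=N+d+2$ equally spaced nodes has error at most $2^{-N-2}$. The Lagrange basis polynomials are bounded by $M^M$ on $I$, so the values at the nodes are needed to only polynomially many bits.

Each of these values is a volume in dimension $d-1$, with input of polynomial length. Compute them recursively and integrate the interpolants. The recursion has depth $d$. ∎

*Proof of Theorem 1, part 3.* Let $u=|f|/\|f\|$. Apply Lemma 1 with $\eta=1/(2k\mathcal L)$ at a maximizer of $u$. On the resulting cube, $u\ge1-1/(2k)$, and so
$$\int_Su^k\,dx\ge\tfrac12(2\tau)^d\ge2^{-\mathrm{poly}}.$$
It therefore suffices to compute this integral with absolute error $2^{-\mathrm{poly}}$.

Take $p$ from part 1 with precision $M$, and let $\tilde u$ be $|p|$ clipped to $[2^{-M},1]$. Then $|u^k-\tilde u^k|\le k2^{1-M}$. Composing the approximations of the logarithm and the exponential, and clipping again, gives a piecewise polynomial $q$ with values in $[0,1]$ that is within $2^{-M}$ of $\tilde u^k=\exp(k\ln\tilde u)$. Its size is polynomial in $M$, $\log k$, and the input length.

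The integral of $q$ over $S$ is a semialgebraic volume in dimension $d+1$, so Proposition 1 applies. Finally,
$$\ln\int_S|f|^k\,dx=k\ln\|f\|+\ln\int_Su^k\,dx,$$
and part 1 supplies the first summand to the required accuracy. ∎

## 4 Mixed-integer optimization with Handelman decompositions

We now use the notation of Theorem 2, with $D=\max\{1,\max_i\sum_j\alpha_{ij}\}$. All terms of $f$ are nonnegative on $P$. So at a rational point of $P$ we can test whether $f=0$, and otherwise approximate $\ln f$, in polynomial time. We need two further results.

- **Convex integer programming** (Khachiyan and Porkolab [19]). If a convex set is defined by a first-order formula with dense polynomials and a fixed number of variables, one can find an integer point in it, or decide that there is none, in polynomial time.
- **Flatness** (Khinchin; see [3]). There is a constant $\omega_d$ such that every bounded convex set in $\mathbb R^d$ without integer points admits a nonzero $w\in\mathbb Z^d$ with $\langle w,x-y\rangle\le\omega_d$ for all its points $x,y$.

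At an integer point of $P$, each $g_j$ is zero or lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. A *dyadic cell* $Q$ is obtained by prescribing, for each $j$, either $g_j=0$ or $2^{l_j}\le g_j<2^{l_j+1}$ within this range. The nonempty cells are convex, disjoint, and polynomial in number, and they cover $P\cap\mathbb Z^d$.

For $x,y\in Q$, the point $2x-y$ lies in $P$, and exactly the same $g_j$ vanish there as on $Q$. This reflection property is due to Hayes and Larman [14] and Cook, Hartmann, Kannan, and McDiarmid [9].

Each term of $f$ is either identically zero on $Q$ or positive on $Q$. In the second case we call it *live*. For a live term,
$$\phi_i=\ln c_i+\sum_{j:\,\alpha_{ij}>0}\alpha_{ij}\ln g_j$$
is concave on the convex set $\{2x-y:x,y\in Q\}$.

Making all the $\phi_i$ large is thus a convex problem. Making them all small is a reverse convex problem, of the kind studied by Hildebrand and Göß [16]. We group points by the values of the $\phi_i$. The convex hull of a group then serves for maximization, and its reflection serves for minimization.

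**Algorithm 1.** *Input:* $P$, $f$, a rational $T$, and a rational $\epsilon\in(0,1)$. *Output:* a set $Y\subset P\cap\mathbb Z^d$.

1. If $d=0$, return $P$. Otherwise put $\delta=\epsilon/(12+3m)$ and partition $\mathbb R$ into intervals at the points $\pm((1+\delta)^l-1)$, $l\ge0$.
2. On each dyadic cell, approximate each live $\phi_i-T$ within $\delta$ by a dense polynomial. Divide the cell into *classes* according to the intervals that contain the values of these polynomials.
3. For each nonempty class $C$, take a sample point $x_0\in C$ and put $K=\operatorname{conv}C$. Add to $Y$ an integer point of $K$ and an integer point of $2x_0-K$, whenever they exist.
4. If $2x_0-K$ has no integer point, find a primitive $w\in\mathbb Z^d$ with $\langle w,x-y\rangle\le\omega_d$ for all $x,y\in C$. For each integer $b$ with $|b-\langle w,x_0\rangle|\le\omega_d$, run the algorithm on $P\cap\{\langle w,x\rangle=b\}$ in lattice coordinates, with the same $T$ and $\epsilon$. Add the resulting points to $Y$.

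**Proposition 2.** *Algorithm 1 runs in time polynomial in $1/\epsilon$ and the input length. If some integer point of $P$ has $f\le e^T$, then some point of $Y$ has $f\le e^{T+\epsilon}$. If some integer point of $P$ has $f\ge e^T$, then some point of $Y$ has $f\ge e^{T-\epsilon}$.*

*Proof.* The polynomials in step 2 come from the Taylor approximation of the logarithm on a dyadic interval. Since $|\phi_i-T|\le2^{\mathrm{poly}}$, only $\mathrm{poly}/\delta$ breakpoints matter, and there are polynomially many classes. By Carathéodory's theorem, $K$ and $2x_0-K$ have first-order descriptions with a fixed number of variables. So step 3 is convex integer programming.

In step 4, the flatness theorem guarantees that $w$ exists. The admissible real vectors $w$ form a symmetric convex set. We find a nonzero integer one by imposing $w_l\ge1$ for each $l$ in turn, and then divide by the greatest common divisor. Each recursive call has input of polynomial length, and the depth is at most $d$. This proves the time bound.

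Now let $x^*$ be an integer point in a class $C$. For each live term, put $s_i=\phi_i(x^*)-T$ and $e_i=\delta(4+|s_i|)$. The interval of the partition containing a number $s$ has length at most $\delta(1+|s|)$. Hence $|\phi_i-T-s_i|\le e_i$ on $C$. By concavity,
$$\phi_i-T\ge s_i-e_i\quad\text{on }K.\tag{5}$$
For $y\in K$, concavity also gives $\phi_i(2x_0-y)\le2\phi_i(x_0)-\phi_i(y)$. Therefore
$$\phi_i-T\le s_i+3e_i\quad\text{on }2x_0-K.\tag{6}$$

Suppose $f(x^*)\le e^T$. Then $\sum_ie^{s_i}\le1$ and all $s_i\le0$. By (6) and Hölder's inequality, every point of $2x_0-K$ satisfies
$$e^{-T}f\le e^{12\delta}\sum_ie^{(1-3\delta)s_i}\le e^{12\delta}m^{3\delta}\le e^\epsilon.$$
If this set has an integer point, we are done. If not, $x^*$ lies on one of the hyperplanes of step 4, and induction on $d$ applies.

Suppose $f(x^*)\ge e^T$. Since $x^*\in K$, step 3 finds an integer point $y\in K$. If some $s_i\ge0$, then (5) gives $e^{-T}f(y)\ge e^{-4\delta}$. Otherwise (5) and Hölder's inequality give
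$$e^{-T}f(y)\ge e^{-4\delta}\sum_ie^{(1+\delta)s_i}\ge e^{-4\delta}m^{-\delta}.$$
Both bounds are at least $e^{-\epsilon}$. ∎

*Proof of Theorem 2, part 1.* First let $d_1=d$. Integer programming on the dyadic cells detects the cases $\min f=0$ and $\max f=0$ and finds an optimal point in each. In the other cases the logarithm of the optimum has absolute value at most $2^{\mathrm{poly}}$.

For minimization, run Algorithm 1 and evaluate $\ln f$ on $Y$ within $\epsilon$. Say that $T$ *succeeds* if some computed value is at most $T+2\epsilon$. Success produces a point with $\ln f\le T+3\epsilon$, and failure proves $\ln\min f>T$. Bisection over $\epsilon\mathbb Z$ finds a value $T$ that succeeds while $T-\epsilon$ fails. The resulting point has $f\le e^{4\epsilon}\min f$. Maximization is symmetric.

For continuous variables we pass to a fine grid, as in [12]. Clear denominators in the constraints, and let $\Delta$ be the product of the absolute values of the nonzero minors of order $d-d_1$ in the continuous columns. It has polynomial length. After the first $d_1$ coordinates are fixed to integers, every vertex of the resulting fiber of $P$ has coordinates in $\Delta^{-1}\mathbb Z$.

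Write $x\in X$ as a convex combination $\sum_{l=0}^d\lambda_lv_l$ of vertices of its fiber, with $\lambda_0\ge1/(d+1)$. Let $R=\lceil d(d+1)D/\epsilon\rceil$. Round $\lambda_1,\dots,\lambda_d$ down to multiples of $1/R$, and adjust $\lambda_0$ so that the sum remains 1. No weight grows by more than the factor $1+\epsilon/D$. Since $g_j(v_l)\ge0$, the same is true of each $g_j$. So $f$ grows by at most the factor $e^\epsilon$. Rounding up instead leaves $f$ at least $1-\epsilon$ times its former value.

Both rounded points lie in $P\cap\big(\mathbb Z^{d_1}\times(R\Delta)^{-1}\mathbb Z^{d-d_1}\big)$. Apply the pure integer algorithm to this lattice, and rescale $\epsilon$ by a constant. ∎

## 5 Generating functions for Handelman decompositions with binary exponents

For fixed $d$, Barvinok's generating functions [2] give the exact sum of a dense polynomial over the integer points of a rational polytope in polynomial time [11, Lemma 3.1]. To use this, we need to approximate $f$ on *polyhedral* pieces, whereas the pieces in Section 2 are curved. We obtain such pieces from the classical parity argument: two integer points that are congruent modulo 2 have an integer midpoint.

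**Lemma 5.** *Let $Q$ be a dyadic cell, let $\Lambda$ be a coset of $2\mathbb Z^d$ in $\mathbb Z^d$, and let $M\ge1$. Suppose the $i$-th term is live and $s=\phi_i-T$ is nonpositive on $Q\cap\mathbb Z^d$. Given $y\in Q\cap\Lambda$ with $s(y)\ge-M-1$, one can compute in polynomial time a rational polyhedron $Q_i$ such that*
$$\{x\in Q\cap\Lambda:s(x)\ge-M\}\ \subset\ Q\cap Q_i\ \subset\ \{x\in Q:s(x)\ge-74n(M+1)\}.$$

*Proof.* Consider only the indices $j$ with $\alpha_{ij}>0$. The affine functions $b_j(x)=g_j(x)/g_j(y)-1$ take values in $(-1/2,1)$ on $Q$.

Let $x\in Q\cap\Lambda$ satisfy $s(x)\ge-M$. The midpoint of $x$ and $y$ is an integer point of $Q$, so
$$M+1\ \ge\ s\Big(\frac{x+y}2\Big)-\frac{s(x)+s(y)}2=-\frac12\sum_j\alpha_{ij}\ln\Big(1-\frac{b_j^2}{(2+b_j)^2}\Big)\ \ge\ \frac1{18}\sum_j\alpha_{ij}b_j^2.$$
Since $\ln(1+b)\le b$, we also have $\sum_j\alpha_{ij}b_j\ge s(x)-s(y)\ge-M$.

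Choose powers of two $r_j$ with $18(M+1)\le\alpha_{ij}r_j^2\le72(M+1)$, and put
$$Q_i=\Big\{x:\ |b_j(x)|\le r_j\text{ for all }j,\quad\sum_j\alpha_{ij}b_j(x)\ge-M\Big\}.$$
The two estimates give the first inclusion. For the second, use $\ln(1+b)\ge b-b^2$ for $b\ge-1/2$. On $Q\cap Q_i$ this yields
$$s(x)\ge s(y)-M-72n(M+1)\ge-74n(M+1).\qquad∎$$

*Proof of Theorem 2, part 2.* The sum is zero exactly when no dyadic cell with a live term contains an integer point, and this can be tested. Otherwise part 1 gives a rational $T$ with
$$e^{T-1}\le\max_{P\cap\mathbb Z^d}f\le e^T.$$
Then $\sum(e^{-T}f)^k\ge e^{-k}$, and the sum has at most $2^{\mathrm{poly}}$ terms. So it suffices to approximate $e^{-T}f$ within $me^{-M}$ at every integer point, for a suitable $M$ polynomial in $N$, $k$, and the input length.

Fix a dyadic cell $Q$ and a coset $\Lambda$ with $Q\cap\Lambda\ne\emptyset$. On integer points, strict rational inequalities can be replaced by weak ones. So part 1 applies to each single live term on $Q\cap\Lambda$, with the inequalities of $Q$ added as factors of exponent zero. It either proves that $\phi_i-T\le-M$ on $Q\cap\Lambda$, or finds a point $y$ as in Lemma 5.

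In the first case, replace the term by zero. In the second case, replace it by zero outside $Q_i$. At the points of $Q\cap Q_i\cap\Lambda$ we have
$$-74n(M+1)\le\phi_i-T\le0.$$
Approximate $\phi_i-T$ on $Q$ by a dense polynomial, and compose it with the Taylor polynomial of the exponential for a slightly larger interval. This gives one dense polynomial of polynomial size that is within $e^{-M}$ of $e^{\phi_i-T}$ at all those points.

The hyperplanes defining the sets $Q_i$ divide $Q$ into polynomially many disjoint polyhedral pieces. On the points of $\Lambda$ in each piece, a single dense polynomial $q$ approximates $e^{-T}f$ within $me^{-M}$. Since $k$ is unary, we can expand $q^k$ and sum it exactly over those points. Add the results over all pieces, cosets, and cells, take the logarithm, and add $kT$. ∎

### 5.1 Comparison of the continuous and discrete guarantees

Theorem 1 allows exponentially small errors, binary $k$, and nonlinear bases. None of these carries over to integer points.

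**Proposition 3.** *Unless $\mathrm P=\mathrm{NP}$, each of the following strengthenings of Theorem 2 fails for $d=d_1=2$:*

1. *running time polynomial in $\log(1/\epsilon)$ in part 1;*
2. *binary encoding of $k$ in part 2;*
3. *arbitrary dense polynomials, nonnegative on $P$, in place of the affine factors in part 1.*

*Proof.* We use the reduction of [11]. Given positive integers $a,b,c$ with $c\ge2$, it is NP-complete to decide whether $x_1^2\equiv a\pmod b$ has a solution with $1\le x_1\le c$ [22]. Equivalently, we ask whether $q=x_1^2-a-bx_2$ has an integer zero in $P=[1,c]\times[-a,c^2]$. In particular, it is NP-hard to approximate the integer minimum of $q^2$ within any factor.

By [10, Theorem 4], $s-q^2$ has a Handelman decomposition of degree 13 for some $s\ge1$. Linear programming finds such an $s$ and a decomposition, both of polynomial size. The integer maximum of $s-q^2$ equals $s$ if $q$ has an integer zero, and is at most $s-1$ otherwise. Taking $\epsilon=1/(2s)$ proves the first statement.

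Now choose an integer $k\ge s\ln(4|P\cap\mathbb Z^2|)$ of polynomial length. Both the sum and the maximum of $(s-q^2)^k$ over $P\cap\mathbb Z^2$ are at least $s^k$ if $q$ has an integer zero, and at most $s^k/4$ otherwise. The sum gives the second statement. The maximum gives the third, because $(s-q^2)^k$ is a single term with a nonnegative quartic base. ∎

It remains open whether Theorem 1 holds when the bases $g_j$ are themselves sparse polynomials with binary exponents. The minors of $J$ are then no longer of polynomial degree, so Lemmas 2 and 3 would need a different argument.
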